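# A Conditionally Optimal Complexity Exponent for Trust-Region Methods with General Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic and other nonquadratic models are used in trust-region methods in the hope that a richer model gives a faster method. If only evaluations are counted, the gain never ends: Taylor models of degree $p$ give bounds of order $\varepsilon^{-(p+1)/p}$. How much can be gained if each iteration must run in polynomial time? We consider equality constrained problems with bounded derivatives and uniformly independent constraint gradients. We show that the best exponent is $4/3$, under the hypothesis that a verifiable line of length $T$, given by circuits of size $N$, cannot be followed in time $N^{O(1)}T^{1-\delta}$. The main result is an unconditional polynomial-time reduction. It encodes such a line in a problem with a convex quadratic objective, quadratic constraints, bounded data and tolerance at least $N^{-O(1)}T^{-3/4-o(1)}$. Under the hypothesis, no algorithm, whatever its model, then finds $\varepsilon$-KKT points in time $\varepsilon^{-\alpha}$ times a polynomial in the input length with $\alpha<4/3$. A method with a cubic model and polynomial-time iterations attains the exponent $4/3$.

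**Keywords:** trust-region method, general model, constrained optimization, worst-case complexity, lower bound

**AMS subject classification:** 65K05, 90C30, 90C60

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ f(x) \tag{1.1}$$
$$\text{s.t.}\quad c(x)=0, \tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. Let $g(x)=\nabla f(x)$, let $A(x)$ have the constraint gradients as its columns, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)^{\mathrm T}$. We call $x$ an *$\varepsilon$-KKT point* if

$$\|c(x)\|\le\varepsilon,\qquad \|P(x)g(x)\|\le\varepsilon. \tag{1.3}$$

Sun and Yuan [25] compute trial steps from the subproblem

$$\min\ f_k(s)\quad\text{s.t.}\quad A_k^{\mathrm T}s+\theta_kc_k=0,\quad \|s\|\le\Delta_k. \tag{1.4}$$

The relaxed constraint goes back to [10,26], and their $f_k$ is Davidon's conic function [14]. The attraction of this model is that it has more freedom than a quadratic while (1.4) remains solvable. They analyse global convergence, and they close by proposing the study of (1.4) for a general $f_k$.

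Global convergence does not distinguish a good model from a poor one, but worst-case complexity does. For unconstrained problems, $O(\varepsilon^{-2})$ evaluations suffice with linear models, $O(\varepsilon^{-3/2})$ with regularized quadratic models [24], and $O(\varepsilon^{-(p+1)/p})$ with regularized Taylor models of degree $p$ [8]. These counts are optimal in high dimension [12]. Extensions to constraints are described in [13]. By this measure every additional order helps, and the exponent tends to 1.

These bounds do not charge for the subproblem. High-order methods with polynomial-time subproblems have been given for convex functions by Nesterov [23], and for nonconvex functions by Ahmadi, Chaudhry and Zhang [2] and by Cai, Zhu, Cartis and Zardini [11]. The last paper names the rate $\varepsilon^{-4/3}$ with tractable subproblems as a direction for research.

Call a method *tractable* if each iteration takes a number of bit operations polynomial in $\log(1/\varepsilon)$ and in the length of its data. Our aim is to find the best exponent of a tractable method, with no restriction on the model. The answer rests on a discrete problem. One circuit computes the next point of a line of length $T$, another recognizes the points of the line, and the end of the line is wanted. The *line hypothesis* (hypothesis 4.2) says that the $T$ steps cannot be reduced to $T^{1-\delta}$. We prove the following, for problems with bounded derivatives and uniformly independent constraint gradients (assumption 2.1).

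- A line of length $T$ and description size $N$ can be encoded in a bounded least-squares problem with quadratic residuals, so that every $\varepsilon$-stationary point solves the line problem, where $\varepsilon\ge N^{-O(1)}T^{-3/4-o(1)}$ (theorem 4.6). This is unconditional.
- Under the line hypothesis, no tractable method has an exponent below $4/3$. This is so even if $f$ and $c$ are explicitly given quadratics, and even if polynomial factors in $n$ are allowed (theorem 4.7).
- A tractable method based on (1.4) needs $O(\varepsilon^{-4/3})$ iterations, with a constant independent of $n$ (theorem 3.4). So the lower bound is sharp.

The closest earlier work concerns the hardness of stationary points. Finding a KKT point on a box is CLS-complete for functions given by circuits [16], for polynomials of degree five [6] and for quadratics [17]. Unconstrained problems are treated in [20], and critical points of cubics in [3]. These computational results conditionally exclude polynomial running times, but they do not identify a power of $1/\varepsilon$. The tight powers in [12] come from hiding information from an oracle, which is impossible for an explicit polynomial.

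Several of our tools are borrowed. Lines were embedded in continuous landscapes by Hubáček and Yogev [21]. The hierarchy of checkpoints is modelled on Bennett [7]. Simulating circuits by penalties of decreasing weight is due to Krentel [22] and is used in [6,17]. Our treatment of the cubic term adapts ideas of Anandkumar and Ge [5]; see also [4]. The new element in the lower bound is to give each level of the hierarchy its own length scale, in such a way that almost nothing is lost in the exponent.

The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. A subscript $k$ on $g$, $c$, $A$ or $P$ denotes the value at $x_k$.

Section 2 describes the algorithm and section 3 analyses it. The lower bound is proved in section 4, and section 5 contains a short discussion.

## 2. The algorithm

Let $x_1$ be the starting point. We measure progress by the exact penalty function

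$$\phi(x)=f(x)+\sigma\|c(x)\|,\qquad \sigma=4\kappa^2, \tag{2.1}$$

where $\kappa$ is the constant of the following assumption.

**Assumption 2.1.** An integer $\kappa\ge1$ is known such that the following holds at all points within distance 1 of $\{x:\phi(x)\le\phi(x_1)\}$. The functions $f$ and $c$ are four times continuously differentiable, and their derivatives of orders one to four have norm at most $\kappa$. The smallest singular value of $A(x)$ is at least $1/\kappa$, and $f(x)\ge f_{\rm low}$.

Put $A_k^+=A_k(A_k^{\mathrm T}A_k)^{-1}$, so that $\|A_k^+\|\le\kappa$. For $s$ with $A_k^{\mathrm T}s=0$, and with all derivatives taken at $x_k$, define

$$w_2=-\tfrac12A_k^+\nabla^2c[s,s],\qquad w_3=-A_k^+\big(\nabla^2c[s,w_2]+\tfrac16\nabla^3c[s,s,s]\big), \tag{2.2}$$

$$\gamma_k(s)=x_k+s+w_2+w_3. \tag{2.3}$$

The map $\gamma_k$ follows the level set of $c$ to third order. Our model is the cubic Taylor polynomial of $f(\gamma_k(s))-f(x_k)$, namely

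$$f_k(s)=g_k^{\mathrm T}(s+w_2+w_3)+\tfrac12\nabla^2f[s,s]+\nabla^2f[s,w_2]+\tfrac16\nabla^3f[s,s,s]. \tag{2.4}$$

We extend it to $\mathbb R^n$ by $f_k(s)=f_k(P_ks)$. Global minimization of a cubic over a ball is NP-hard, so we ask only for a fixed decrease or a small gradient.

**Algorithm 2.2** (Trust-region algorithm with a cubic reduced model).

**Step 0.** Given $x_1$ and $\varepsilon\in(0,1]$, let $K$ be the constant of lemma 3.1. Let $\Delta$ be the largest power of two with $\Delta^3\le\varepsilon/(2268(1+\sigma)K^3)$. Set $k=1$.

**Step 1.** Evaluate $f$, $c$ and their first three derivatives at $x_k$. If $\|c_k\|\le\varepsilon/2$, go to step 3.

**Step 2.** Let $\theta_k$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta_k\|c_k\|\le\Delta$. Set $\hat x=x_k-\theta_kA_k^+c_k$ and go to step 4.

**Step 3.** Use lemma 3.3 to find $s_k$ with $A_k^{\mathrm T}s_k=0$, $\|s_k\|\le3\Delta$ and

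$$f_k(s_k)\le-\varepsilon\Delta/14\qquad\text{or}\qquad\|\nabla f_k(s_k)\|\le\varepsilon/2. \tag{2.5}$$

Set $\hat x=\gamma_k(s_k)$. If the second inequality holds, return $\hat x$ and stop.

**Step 4.** Round $\hat x$ to a fixed dyadic grid, obtaining $x_{k+1}$ with $\|x_{k+1}-\hat x\|\le\varepsilon\Delta/(56(1+\sigma)\kappa)$. Increase $k$ by one and go to step 1.

Step 3 treats (1.4) with $\theta_k=0$ and radius $3\Delta$. Since $\kappa$ is known, the radius can stay fixed and no ratio test is needed.

## 3. Global convergence

We begin with the accuracy of the model.

**Lemma 3.1.** Let assumption 2.1 hold and let $\phi(x_k)\le\phi(x_1)$. There is $K\ge\kappa^3$, depending only on $\kappa$, such that, if $A_k^{\mathrm T}s=0$ and $\|s\|\le1/K$, then $x^+=\gamma_k(s)$ satisfies $\|x^+-x_k\|\le2\|s\|$ and

$$|f(x^+)-f(x_k)-f_k(s)|\le K\|s\|^4,\qquad\|c(x^+)-c_k\|\le K\|s\|^4, \tag{3.1}$$

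$$\|P(x^+)g(x^+)\|\le\|\nabla f_k(s)\|+K\|s\|^3. \tag{3.2}$$

*Proof.* All implied constants depend only on $\kappa$. We have $w_2+w_3=O(\|s\|^2)$, which gives the first claim. By (2.2)–(2.4), the functions $f(\gamma_k(s))-f(x_k)-f_k(s)$ and $c(\gamma_k(s))-c_k$ on the null space of $A_k^{\mathrm T}$ vanish to third order at $0$. Their fourth derivatives are $O(1)$. Hence they are $O(\|s\|^4)$, which is (3.1), and their first derivatives are $O(\|s\|^3)$.

Let $v$ be a unit vector with $A(x^+)^{\mathrm T}v=0$, and put $e=v-\gamma_k'(s)P_kv$. Since $w_2$ and $w_3$ lie in the range of $A_k$, so does $e$. Therefore $\|A(x^+)^{\mathrm T}e\|\ge\|e\|/(2\kappa)$ when $K$ is large. On the other hand,

$$A(x^+)^{\mathrm T}e=-A(x^+)^{\mathrm T}\gamma_k'(s)P_kv=O(\|s\|^3).$$

Thus $e=O(\|s\|^3)$ and $g(x^+)^{\mathrm T}v=\nabla f_k(s)^{\mathrm T}P_kv+O(\|s\|^3)$. This proves (3.2). □

The next lemma says that a cubic either has an easily found descent step or is nearly convex on a sufficiently large set.

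**Lemma 3.2.** Let $q$ be a polynomial of degree at most three on $\mathbb R^n$ with rational coefficients, and let $\lambda,\Delta>0$ be rational. In polynomial time one can find $u$ with $\|u\|\le\Delta$ and

$$q(u)\le q(0)-2^{-25}n^{-5}\lambda\Delta^2\qquad\text{or}\qquad\|\nabla q(u)\|\le3\lambda\Delta. \tag{3.3}$$

*Proof.* Write $H=\nabla^2q(0)$, $C=\nabla^3q$ and $E=\lambda\Delta^2$. If $H+\lambda I$ is not positive definite, symmetric elimination and scaling give $v$ with $v^{\mathrm T}Hv\le-\lambda\|v\|^2$ and $\Delta/2\le\|v\|\le\Delta$. The mean of $q(v)$ and $q(-v)$ is then at most $q(0)-E/8$, and we are done.

Otherwise $M=H+2\lambda I\succ\lambda I$. Compute a rational $M$-orthogonal basis with $E/(4n)\le v_i^{\mathrm T}Mv_i\le E/n$. Every point $\sum\xi_iv_i$ with all $|\xi_i|\le1$ has norm at most $\Delta$. Let $\Theta=|C[v_i,v_j,v_l]|$ be the largest entry of $C$ in this basis.

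Suppose that $\Theta\ge108E/n$. By polarization, one of the four vectors $w=(v_i\pm v_j\pm v_l)/3$ has $|C[w,w,w]|\ge2\Theta/9$. The odd part $o(t)$ of $q(tw)$ satisfies $o(1)-2o(\frac12)=C[w,w,w]/8$. So $o(t)\le-\Theta/108$ for some $t\in\{\pm1,\pm\frac12\}$. As $w^{\mathrm T}Hw\le E/n$, we obtain $q(tw)\le q(0)-E/(2n)$.

Suppose finally that $\Theta<108E/n$. Put $\beta=1/(864n^2)$ and $\mathcal B=\{\sum\xi_iv_i:|\xi_i|\le\beta\}$. For $u\in\mathcal B$ and $d=\sum d_iv_i$,

$$|C[u,d,d]|\le\Theta n^2\beta\sum d_i^2\le\tfrac12d^{\mathrm T}Md.$$

Hence $\hat q(u)=q(u)+\lambda\|u\|^2$ has Hessian at least $M/2$ on $\mathcal B$. Its minimizer $u^*$ over $\mathcal B$ satisfies

$$\hat q(u)\ge\hat q(u^*)+\tfrac14(u-u^*)^{\mathrm T}M(u-u^*),\qquad u\in\mathcal B. \tag{3.4}$$

The ellipsoid method [19] finds $u\in\mathcal B$ with $\hat q(u)\le\hat q(u^*)+\tau$, in time polynomial in the data and in $\log(1/\tau)$. Take $\tau\le\beta^2E/(32n)$.

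If $u^*$ is on the boundary of $\mathcal B$, then (3.4) at the origin gives $\hat q(u^*)\le q(0)-\beta^2E/(16n)$, and the first alternative holds. If $u^*$ is interior, then $\nabla\hat q(u^*)=0$ and $\|u-u^*\|^2\le4\tau/\lambda$. A sufficiently small $\tau$ of polynomial bit length then gives $\|\nabla\hat q(u)\|\le\lambda\Delta$, and the second alternative holds. □

**Lemma 3.3.** The step $s_k$ required in step 3 can be found in polynomial time.

*Proof.* Let $\lambda=\varepsilon/(14\Delta)$, $q(u)=f_k(u)+\lambda\|u\|^2$ and $u_0=0$. While $f_k(u_i)>-\lambda\Delta^2$, apply lemma 3.2 to $q(u_i+\cdot)$. If it gives a decrease, take the step and round to obtain $u_{i+1}$. We use a fixed grid of polynomial bit length, so fine that rounding moves the point by at most $\Delta$ and loses at most half of the decrease in (3.3).

As long as the loop continues, $-\lambda\Delta^2<f_k(u_i)\le q(u_i)\le0$, and so $\|u_i\|<\Delta$. There are therefore $O(n^5)$ passes. The loop ends at a point $u$ with $\|u\|\le3\Delta$ and $f_k(u)\le-\lambda\Delta^2$, or at a point $u$ with $\|u\|\le2\Delta$ and $\|\nabla q(u)\|\le3\lambda\Delta$. In the latter case $\|\nabla f_k(u)\|\le7\lambda\Delta$. In both cases $s_k=P_ku$ satisfies (2.5). □

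**Theorem 3.4.** Under assumption 2.1, algorithm 2.2 returns an $\varepsilon$-KKT point after at most

$$1+C_\kappa\big(\phi(x_1)-f_{\rm low}\big)\varepsilon^{-4/3} \tag{3.5}$$

iterations, where $C_\kappa$ depends only on $\kappa$. If the derivative values are rational, each iteration takes time polynomial in the length of its data. If $f$ and $c$ are rational polynomials of fixed degree, the length of these data stays polynomial in the input length (including $\kappa$, $f_{\rm low}$ and $\varepsilon$).

*Proof.* In step 2 we have $\|\hat x-x_k\|\le\kappa\theta_k\|c_k\|$ and $\kappa^3\theta_k\|c_k\|\le1$. Hence

$$\|c(\hat x)\|\le(1-\theta_k/2)\|c_k\|,\qquad f(\hat x)\le f(x_k)+\kappa^2\theta_k\|c_k\|.$$

So $\phi$ falls by at least $\kappa^2\theta_k\|c_k\|\ge\min(\varepsilon,\Delta)/2\ge\varepsilon\Delta/2$.

In step 3, the first alternative of (2.5) and (3.1) give a decrease of at least

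$$\varepsilon\Delta/14-81(1+\sigma)K\Delta^4\ge\varepsilon\Delta/28.$$

Under the second alternative, (3.1) and (3.2) show that $\hat x$ satisfies (1.3).

Rounding costs at most $\varepsilon\Delta/56$. Every iteration but the last therefore lowers $\phi$ by at least $\varepsilon\Delta/56$, which proves (3.5). The cost of an iteration follows from lemma 3.3. The last statement holds because the iterates lie on a fixed grid and $\|x_k-x_1\|\le k$. □

## 4. The lower bound

**Definition 4.1** (Line problem). An instance consists of an integer $T\ge1$ in binary, a bit string $s_0$, and Boolean circuits $S$ and $V$ of fan-in two. The circuit $S$ maps strings of the length of $s_0$ to such strings, and $V(s,\tau)\in\{0,1\}$. We require $V(s_0,0)=1$, and we set $V(s,\tau)=0$ for $\tau>T$. The total length of the instance is $N\ge2$. A solution is either

- a *dead end*: a pair $(s,\tau)$ with $V(s,\tau)=1$ and $V(S(s),\tau+1)=0$; or
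- a *collision*: strings $s\ne s'$ and a time $\tau$ with $V(s,\tau)=V(s',\tau)=1$.

Iterating $S$ from $s_0$ finds a dead end within $T+1$ steps. When $V$ accepts exactly the pairs $(S^\tau(s_0),\tau)$ with $\tau\le T$, this is the sink-of-verifiable-line problem of [1,9]. Accepting violations of that promise as solutions follows [18].

**Hypothesis 4.2** (Line hypothesis). For no $\delta>0$ can the line problem be solved in time $N^{O(1)}T^{1-\delta}$, even by a randomized algorithm with bounded error.

Evidence for the hypothesis is given at the end of this section. It is not used before theorem 4.7.

Fix an instance. Let $b$ be the least power of 16 with $b\ge C_0N$, where $C_0\ge256$ is a large absolute constant. Let $L$ be the least integer with $b^{L-1}>T+1$, so that $2\le L\le b$. We call a quantity *moderate* if it is at most $b^{a}$ for an absolute constant $a$. It is essential that such exponents do not depend on $L$.

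We first remove the depth of the circuits.

**Lemma 4.3.** In polynomial time one can define *states*, which are bit strings of a fixed length at most $3b$, a notion of *validity*, and a successor map $\Sigma$, with the following properties.

1. Validity is a conjunction of $O(b)$ conditions on $O(1)$ bits each. Each bit of $\Sigma(z)$ depends on $O(1)$ bits of $z$.
2. A valid state contains digits $d_1,\dots,d_L\in\{0,\dots,b-1\}$, the first in unary and the others in binary. Its *time* is $\sum_jd_jb^{j-1}$.
3. A valid state $z^0$ of time $0$ is known. No valid state has time $b^L-1$.
4. A solution of the instance can be read from any valid $z$ for which $\Sigma(z)$ is not a valid state of the next time, and from any two distinct valid states of equal time.

*Proof.* The *record* of $(s,\tau)$ consists of $s$, the $L-1$ base-$b$ digits of $\tau$, and the values of all gates of $V$ on $(s,\tau)$. For large $C_0$, a circuit with exactly $b-1$ gates, numbered in topological order, computes the record of $(S(s),\tau+1)$ from the record of $(s,\tau)$.

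A state consists of a record and bits $e_i,y_i$ for $1\le i<b$. It is valid if the record is correct and accepting, $e_1\ge\dots\ge e_{b-1}$, and each $y_i$ equals $e_i$ times the value of gate $i$ on its inputs. These inputs are bits of the record or earlier bits $y_l$. Put $d_1=\sum e_i$, and let $d_2,\dots,d_L$ be the digits of $\tau$.

If $e_{b-1}=0$, then $\Sigma$ keeps the record, shifts a 1 into $e$, and sets each $y_i$ to the new $e_i$ times the value of gate $i$ on the old inputs. If $e_{b-1}=1$, then $\Sigma$ replaces the record by the output of the circuit and clears $e$ and $y$.

The first operation preserves validity. The second preserves it unless $(s,\tau)$ is a dead end. Both advance the time by one. A valid state is determined by $s$, $\tau$ and $d_1$, and it has $\tau\le T<b^{L-1}-1$. Taking for $z^0$ the record of $(s_0,0)$ with $e=y=0$, we obtain all the claims. □

Next we build a smooth function whose nearly stationary points all reveal a solution. We use four auxiliary functions of one variable, each $C^2$ and piecewise polynomial with rational data.

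- The function $\chi(R)$ equals 1 for $R\le1/32$ and 0 for $R\ge1/16$. In between it equals $1-10u^3+15u^4-6u^5$, where $u=32R-1$. It satisfies
$$\min(\chi,1-\chi)\le-\chi'\le60. \tag{4.1}$$
- The function $\beta$ takes values in $[0,1]$, equals 1 on $[-\frac14,\frac14]$, and vanishes outside $(-\frac12,\frac12)$.
- The function $\pi_M(x)=M\pi_1(x/M)$ has compact support, equals $x$ on $[-M,M]$, and has $|\pi_M'|\le1$. We write $\pi=\pi_{b+1}$.
- The function $\omega$ vanishes on $[0,1]$ and equals $x^2$ outside $[-1,2]$. It is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$. For a vector, $\omega(z)$ is the sum over its entries. Thus
$$\nabla\omega(z)^{\mathrm T}(z-\bar z)\ge0\quad\text{for every Boolean vector }\bar z. \tag{4.2}$$

There are $L$ *levels*. The variables $v_j$ of level $j$ are a real *pointer* $t_j$ and *registers* $z_{j,1},\dots,z_{j,b}$. A register has one real entry for each bit of a state. The pointers are meant to spell out a time in base $b$. Level $j$ is meant to store the last state of each completed block of length $b^{j-1}$ within the current block of length $b^j$.

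Let $[\cdot]$ denote rounding to the nearest integers. Register $(j,i)$ is *correct* if $[z_{j,i}]$ is a valid state with digits

$$d_l=[t_l]\ \ (l>j),\qquad d_j=i-1,\qquad d_l=b-1\ \ (l<j). \tag{4.3}$$

For $0\le i\le b$ put

$$R_{j,i}=\sum_{l>j}(t_l-[t_l])^2+\sum_{a=1}^{i}\big\|z_{j,a}-[z_{j,a}]\big\|^2.$$

Let $\Gamma_{j,i}=\chi(R_{j,i})$ if the registers $(j,1),\dots,(j,i)$ are all correct, and $\Gamma_{j,i}=0$ otherwise. This is a $C^2$ function, because rounding is locally constant where $R_{j,i}\le1/16$. It is nonincreasing in $i$. The *progress* of level $j$ is $p_j=\sum_{i=1}^b\Gamma_{j,i}$.

States are moved between registers by weak *pulls*. A pull has a level, prescribed values $\bar t_l$ for the pointers in a set $J$, a source register, a Boolean map $h$ and a destination register. The pulls are as follows.

| level | prescribed pointers | source | $h$ | destination | range |
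|---|---|---|---|---|---|
| $l$ | $t_l=b,\ t_{l+1}=i-1$ | $(l,b)$ | identity | $(l+1,i)$ | $1\le l<L,\ 1\le i\le b$ |
| 1 | $t_1=i$ | $(1,i)$ | $\Sigma$ | $(1,i+1)$ | $1\le i<b$ |
| 1 | $t_1=\dots=t_{l-1}=0,\ t_l=i$ | $(l,i)$ | $\Sigma$ | $(1,1)$ | $2\le l\le L,\ 1\le i<b$ |
| 1 | $t_1=\dots=t_L=0$ | none | constant $z^0$ | $(1,1)$ | |

Each bit $h_a$ depends on a set $I_a$ of $O(1)$ bits. We extend it to real arguments by

$$\tilde h_a(z)=\sum_{\xi\in\{0,1\}^{I_a}}h_a(\xi)\prod_{i\in I_a}\beta(z_i-\xi_i).$$

The energy of the pull is

$$Y=\chi\Big(\sum_{l\in J}(t_l-\bar t_l)^2\Big)\sum_a\big(\pi(z_a^{\rm dest})-\tilde h_a(z^{\rm source})\big)^2. \tag{4.4}$$

The sum of $\|\nabla Y\|$ over all pulls is everywhere at most a moderate number $G_0\ge1$, which we take to be a power of two. Set

$$\nu=b^{-4}/G_0,\qquad\eta=\nu b^{-3},\qquad E_j=(2^{12}b)^{j-L},$$

and define $\Phi=\sum_jE_j\Phi_j$, where

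$$\Phi_j=b\big(t_j^2-2\pi(t_j)p_j+p_j^2\big)-p_j+\sum_{i=1}^b\omega(z_{j,i})+\nu\sum_{\text{pulls of level }j}Y. \tag{4.5}$$

The function $\Phi_j$ involves only variables of levels $j,\dots,L$. The ratio of consecutive weights exceeds $b$ by only an absolute factor, and this is what makes the reduction tight.

**Lemma 4.4.** Suppose that $\|\nabla_{v_j}\Phi\|\le\eta E_j$ for all $j$. Then the state $z^0$, the rounded registers and their successors contain a solution, in the sense of part 4 of lemma 4.3.

*Proof.* A pull that involves a variable of level $j$ has level at most $j$. So the pulls contribute at most $b^{-4}E_j$ to $\nabla_{v_j}\Phi$. We proceed in four steps.

*(a) Each pointer follows the progress of its level.* Let

$$a_j=1+2b(\pi(t_j)-p_j)=-\partial\Phi_j/\partial p_j.$$

We show by induction on $j$, from 1 upwards, that

$$|t_j-p_j|\le1/(4b),\qquad\tfrac12\le a_j\le\tfrac32. \tag{4.6}$$

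Apart from the pulls,

$$\frac{\partial\Phi}{\partial t_j}=2bE_j\big(t_j-\pi'(t_j)p_j\big)-\sum_{l<j}E_la_l\frac{\partial p_l}{\partial t_j}.$$

By (4.1), $|\partial p_l/\partial t_j|\le30b$. Also $\sum_{l<j}E_l\le2E_j/(2^{12}b)$. The sum over $l$ is therefore at most $E_j/8$ in modulus, and $2b|t_j-\pi'(t_j)p_j|\le\frac12$. Since $0\le p_j\le b$, this gives $|t_j|\le b+1$. Hence $\pi(t_j)=t_j$ and $\pi'(t_j)=1$, and (4.6) follows.

For a register $z=z_{j,i}$ we now have

$$E_j^{-1}\nabla_z\Phi=\lambda_{j,i}(z-[z])+\nabla\omega(z)+\text{(pulls)}. \tag{4.7}$$

Here $\lambda_{j,i}=2a_j\sum|\chi'(R_{j,i'})|\ge0$, the sum being over those $i'\ge i$ for which the first $i'$ registers of level $j$ are correct. In particular, $\lambda_{j,i}>0$ only if register $(j,i)$ is correct. If an entry of $z$ were outside $[-1,2]$, we would have $\lambda_{j,i}=0$ and $\|\nabla\omega(z)\|\ge2$, which is impossible. So all entries of all registers lie in $[-1,2]$.

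*(b) The pointers are nearly integers.* We show by induction on $j$, from $L$ downwards, that there are integers $0\le k_j\le b$ with

$$\Gamma_{j,i}\ge1-b^{-2}\ \ (i\le k_j),\qquad\Gamma_{j,i}\le b^{-2}\ \ (i>k_j),\qquad|t_j-k_j|\le2/b. \tag{4.8}$$

The induction hypothesis gives $R_{j,0}\le4L/b^2\le1/64$, so $\Gamma_{j,0}=1$. Suppose that $b^{-2}<\Gamma_{j,i}<1-b^{-2}$. Then $R_{j,i}>1/32$, and $|\chi'(R_{j,i})|\ge b^{-2}$ by (4.1). Hence some register $z=z_{j,a}$ with $a\le i$ has $\|z-[z]\|\ge1/(8\sqrt b)$, and $\lambda_{j,a}\ge b^{-2}$. Taking the component of (4.7) along $z-[z]$ and using (4.2), we get

$$b^{-5/2}/8\le\eta+b^{-4}\le2b^{-4}.$$

This is false for $b\ge256$. As $\Gamma_{j,i}$ is monotone in $i$, the first two parts of (4.8) follow. They give $|p_j-k_j|\le1/b$, and (4.6) gives the third part.

Thus the registers $(j,i)$ with $i\le k_j$ are correct, and their entries are within $\frac14$ of their rounded values. The first factor in (4.4) is locally equal to 1 if $\bar t_l=k_l$ for all $l\in J$, and locally equal to 0 otherwise. In the first case we call the pull *active*.

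*(c) Some register is pulled towards a correct state.* Suppose first that $k_l=b$ for some $l$, and take the largest such $l$. Then $l<L$, because no valid state has time $b^L-1$. Put $j=l+1$, $i=k_j+1$ and $\bar z=[z_{l,b}]$. This is a valid state with the digits (4.3) for $(j,i)$.

Suppose next that all $k_l<b$. Put $j=1$ and $i=k_1+1$. The digits (4.3) then describe the time $\tau=\sum k_lb^{l-1}$. If $\tau=0$, put $\bar z=z^0$. Otherwise let $l$ be the least index with $k_l>0$. The state $[z_{l,k_l}]$ is valid and has time $\tau-1$, and we let $\bar z$ be its successor. Either $\bar z$ is valid and has time $\tau$, or we have found a solution.

In each case the table shows that $z=z_{j,i}$ is the destination of exactly one active pull. This pull has target $\bar z$ and level $\max(j-1,1)$. Moreover $z$ is the source of no active pull, since all such sources have the form $(l,k_l)$. The last term of (4.7) is therefore $2\nu'(z-\bar z)$, with $\nu'\ge\nu/(2^{12}b)$.

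*(d) That register holds a different correct state.* Suppose that $\lambda_{j,i}=0$ or $[z]=\bar z$. Then all three terms of (4.7) have a nonnegative inner product with $z-\bar z$. Consequently

$$\|z-\bar z\|\le\eta/(2\nu')\le2^{11}b^{-2}\le2^{-5}.$$

So register $(j,i)$ is correct, and $\Gamma_{j,i}\ge\Gamma_{j,i-1}-60\cdot2^{-10}>\frac12$. This contradicts (4.8), because $i=k_j+1$.

Hence $\lambda_{j,i}>0$ and $[z]\ne\bar z$. Then $[z]$ and $\bar z$ are distinct valid states of equal time. □

It remains to turn $\Phi$ into a quartic polynomial without creating new nearly stationary points anywhere in space. We pass through rational functions. Let $v$ denote all the variables introduced so far.

**Lemma 4.5.** Let $\zeta>0$ with $1/\zeta$ moderate. For each $j$ one can compute in time $b^{O(1)}$ a number $\zeta'>0$ and a function

$$\Psi_j(v,y)=bt_j^2+\sum_i\|z_{j,i}\|^2+W\|y\|^2+c_0\sum_\iota\frac{\pm1}{1+\|u_\iota\|^2} \tag{4.9}$$

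such that, for all $(v,y)$,

$$\|\nabla_y\Psi_j\|\le\zeta'\quad\Longrightarrow\quad\|\nabla_v\Psi_j-\nabla\Phi_j\|\le\zeta. \tag{4.10}$$

Here $y$ is a vector of new variables. Each $u_\iota$ is an affine vector function, with rational coefficients, of $y$ and $v_j,\dots,v_L$. The numbers $W\ge1$ and $c_0\le1$ are powers of four. The dimensions, the number of terms, the coefficients of the $u_\iota$, and the numbers $W$, $1/c_0$ and $1/\zeta'$ are all moderate.

*Proof.* Call a $C^2$ function *local* if it depends on $O(1)$ variables, vanishes when one of them exceeds a moderate bound in modulus, and has moderate derivatives of orders zero to two. A *local sum* is a moderate constant plus a moderate number of local functions. The product of two local sums is a local sum. All local functions below are explicit piecewise polynomials.

*(a) The structure of $\Phi_j$.* For a finite set $I$ of integers put

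$$\varrho_I(x)=1+\sum_{k\in I}\beta(x-k)\big((x-k)^2-1\big).$$

This equals $(x-k)^2$ within $\frac14$ of $k\in I$, and it is at least $1/16$ elsewhere. Use $I=\{0,1\}$ for entries of registers and $I=\{0,\dots,b-1\}$ for pointers.

By lemma 4.3, correctness of a register is a conjunction of conditions on $O(1)$ rounded variables each. (The condition $d_l=[t_l]$ is checked one bit at a time.) For each condition, form the sum of $\prod_i\beta(x_i-k_i)$ over the tuples $(k_i)$ that violate it. Add these sums to the functions $\varrho_I$ of the variables in $R_{j,i}$. The result is a local sum $\hat g$ with $\Gamma_{j,i}=\chi(\hat g)$. The first factor of (4.4) has the same form, with $I=\{\bar t_l\}$, and the second factor is a local sum.

It follows that $\Phi_j-bt_j^2-\sum_i\|z_{j,i}\|^2$ is a sum of a moderate number of terms $\Theta(\hat g_1(v),\hat g_2(v))$, where $\hat g_1$ and $\hat g_2$ are local sums. After multiplication by a cut-off outside their range, $\Theta$ is local too.

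*(b) Removing the composition.* Let $G\ge1$ be a moderate bound for $|\hat g_i|$, $\|\nabla\hat g_i\|$, $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|$. For each term introduce two new variables $y=(y_1,y_2)$, and replace the term by

$$H(v,y)=\Theta(y)+W\sum_{i=1}^2\big(y_i^2-2\pi_{G+1}(y_i)\hat g_i+\hat g_i^2\big),\qquad W\ge G+1.$$

Suppose that $\|\nabla_yH\|\le2\zeta'\le1$. Since $|\pi_{G+1}'|\le1$, we get $|y_i|\le G+1$. So $\pi_{G+1}$ acts as the identity, and

$$2W(\hat g-y)=\nabla\Theta(y)-\nabla_yH,\qquad\|\hat g-y\|\le G/W.$$

Therefore $\nabla_vH=2W\sum_i(\hat g_i-y_i)\nabla\hat g_i$ differs from the gradient of $\Theta(\hat g(v))$ by at most $2G(G^2/W+2\zeta')$. Choose moderate $W$ and $1/\zeta'$ so that these errors add up to at most $\zeta/2$. The new function is the quadratic part of (4.9) plus a local sum.

*(c) Approximating a local function.* It now suffices to approximate the gradient of this local sum uniformly on the whole space, to within $\min(\zeta',\zeta/2)$. Let $\varphi$ be one of its terms, a function of $d=O(1)$ variables. Let $G'$ be a moderate bound for its support and derivatives. The kernel

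$$\mathcal K(x)=\prod_{a=1}^{d+1}(a^2+\|x\|^2)^{-1}$$

is positive, with finite integral $I_d$ and finite first moment. By partial fractions, it is a fixed linear combination of the functions $1/(1+\|x/a\|^2)$. For powers of two $h'\le h\le1$ put

$$\tilde\varphi(x)=\frac{(h'/h)^d}{I_d}\sum_{\xi\in h'\mathbb Z^d}\varphi(\xi)\,\mathcal K\Big(\frac{x-\xi}{h}\Big).$$

This is a Riemann sum for a convolution whose gradient is within $O(G'h)$ of $\nabla\varphi$. The integrand for that gradient has Lipschitz constant $O(G'h^{-d-2})$ in $\xi$, and its support has volume $O(G'^d)$. Hence, uniformly in $x$,

$$\|\nabla\tilde\varphi-\nabla\varphi\|=O\big(G'h+G'^{\,d+1}h'h^{-d-2}\big).$$

Moderate $1/h$ and $1/h'$ make this as small as required, and the number of terms is then moderate.

Finally, approximate all coefficients by integer multiples of a power of four $c_0$, and repeat terms according to these multiples. Each term has gradient at most $1/h$, so a moderate $1/c_0$ suffices. This gives (4.9) and (4.10). □

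We can now prove the main result.

**Theorem 4.6.** There are an absolute constant $a$ and a polynomial-time algorithm that converts each instance of the line problem into a quadratic map $r:\mathbb R^n\to\mathbb R^m$ with rational coefficients and a rational $\varepsilon_0\in(0,1)$. With $F(x)=\|r(x)\|^2$, the following hold.

1. We have $n,m\le N^a$. The moduli of all coefficients of $r$ add up to at most 1. If $F(x)\le4F(0)$, then $\|x\|\le1$.
2. The tolerance satisfies
$$\varepsilon_0\ge N^{-a}\,T^{-3/4-9/\log_2N}. \tag{4.11}$$
3. From any rational $x$ with $\|\nabla F(x)\|\le\varepsilon_0(1+\|x\|)$, a solution of the instance can be computed in time $N^{O(1)}$ times the length of $x$.

*Proof.* *(a) Two quartic identities.* With a vector $q$ in the first formula and a scalar $q$ in the second, let

$$\psi_+(u,q)=(1-u^{\mathrm T}q)^2+\|q\|^2,\qquad\psi_-(u,q)=\|u\|^2q^2+(q-1)^2.$$

Write $D=1+\|u\|^2$. The minima over $q$ are $1/D$ and $1-1/D$, attained at $q^*=u/D$ and $q^*=1/D$. We claim that, for all $u$,

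$$\|q\|\le2\quad\Longrightarrow\quad\|\nabla_u\psi_\pm-\nabla_u(\pm1/D)\|\le2\|\nabla_q\psi_\pm\|. \tag{4.12}$$

Put $e=\frac12\nabla_q\psi_\pm$ and $d=q-q^*$. For $\psi_+$ we have $d=(I+uu^{\mathrm T})^{-1}e$, so $\|d\|\le\|e\|$ and $|u^{\mathrm T}d|\le\|e\|/2$. The difference in (4.12) is $2(u^{\mathrm T}d)q-2d/D$, of norm at most $4\|e\|$. For $\psi_-$ we have $d=e/D$. The difference is $2d(q+q^*)u$, of norm at most $3|e|$. This proves the claim.

*(b) The polynomial.* Apply lemma 4.5 with $\zeta=\eta/4$. In $\Psi_j$ replace each term $\pm1/(1+\|u_\iota\|^2)$ by $\psi_\pm(u_\iota,q_\iota)$, with its own new variables $q_\iota$. Assign the variables $y$ and $q_\iota$ to level $j$. Add $\mu\xi^4$ for every scalar variable $\xi$ of level $j$, where $\mu\le1$ is a power of four. Call the result $Q_j$, and put $Q=\sum_jE_jQ_j$. Each $Q_j$ is a sum of squares of rational polynomials of degree at most two with moderate coefficients.

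We choose $\mu$ and $\zeta''\le c_0$, with moderate reciprocals, so that the following holds:

$$\text{if the gradient of }Q\text{ in the variables of each level }j\text{ has norm at most }\zeta''E_j,\text{ then lemma 4.4 applies.} \tag{4.13}$$

Consider first a block $q=q_\iota$. Taking the inner product of its gradient with $q$ gives $c_0q^{\mathrm T}\nabla_q\psi_\pm\le\zeta''\|q\|$. Since

$$q^{\mathrm T}\nabla_q\psi_+\ge2\|q\|^2-\tfrac12,\qquad q\,\partial_q\psi_-\ge2q^2-2|q|,$$

we get $\|q\|\le2$. Hence $\|\nabla_q\psi_\pm\|\le(\zeta''+32\mu)/c_0$. By (4.12), replacing every $\psi_\pm$ by its rational function changes the gradient in $v_j$ and $y$ by at most $(\zeta''+\mu)E_j$ times a moderate number.

Each remaining variable $\xi$ of level $j$ occurs in a term $E_j(K_\xi\xi^2+\mu\xi^4)$ with $K_\xi\ge1$. Otherwise it occurs only in rational terms of levels at most $j$, and these have moderate gradients everywhere. So $|\xi|$ is at most a moderate number that does not depend on $\mu$ or $\zeta''$. Deleting the fourth powers therefore changes the gradient by at most $\mu E_j$ times such a number.

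For suitable $\mu$ and $\zeta''$ we thus have, for all $j$,

$$\|\nabla_y\Psi_j\|\le\zeta',\qquad\Big\|\nabla_{v_j}\sum_lE_l\Psi_l\Big\|\le\eta E_j/2.$$

Now (4.10) and $\sum_{l\le j}E_l\le2E_j$ give $\|\nabla_{v_j}\Phi\|\le\eta E_j$. This proves (4.13).

*(c) One length scale for each level.* For each variable $\xi$ of level $j$ use the coordinate $x_i=E_j^{1/4}\xi$. The factor $E_j^{1/4}$ is a power of two. In these coordinates $Q=p(x)=\|\hat r(x)\|^2$, where $\hat r$ is quadratic.

A residual of level $j$ is multiplied by $E_j^{1/2}$, and it involves only variables of levels $l\ge j$. Each of its coefficients is thus multiplied by $E_j^{1/2}$, by $E_j^{1/2}E_l^{-1/4}$ or by $E_j^{1/2}E_l^{-1/4}E_{l'}^{-1/4}$. All these factors are at most 1. So the moduli of the coefficients of $\hat r$ add up to at most a moderate power of two $G\ge1$. Also

$$p(x)\ge\mu\sum_ix_i^4\ge\mu\|x\|^4/n. \tag{4.14}$$

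Suppose that

$$\|\nabla p(x)\|\le\zeta''E_1^{3/4}. \tag{4.15}$$

Then the gradient of $Q$ in the variables of level $j$ has norm at most $\zeta''E_1^{3/4}E_j^{1/4}\le\zeta''E_j$. So (4.13) applies.

*(d) Normalization.* Let $R$ be the least power of two with $R\ge4nG^2/\mu$. The homogeneous quartic part of $p$ also satisfies (4.14). For $\|x\|\ge R$, Euler's identity gives

$$x^{\mathrm T}\nabla p(x)\ge4\mu\|x\|^4/n-3G^2\|x\|^3\ge\mu\|x\|^4/n.$$

Hence $\|\nabla p(x)\|\ge\|x\|$ and $p(x)>4G^2\ge4p(0)$ for such $x$. Define

$$r(x)=\frac{\hat r(Rx)}{GR^2},\qquad\varepsilon_0=\frac{\zeta''E_1^{3/4}}{2G^2R^3}.$$

Part 1 follows, since $b=O(N)$.

If $\|\nabla F(x)\|\le\varepsilon_0(1+\|x\|)$, then $\|\nabla p(Rx)\|\le\frac12\zeta''E_1^{3/4}(1+\|x\|)$. This forces $\|x\|<1$, so $Rx$ satisfies (4.15). The rounded registers are found by scaling entries of $x$ by powers of two and comparing them with constants. Lemma 4.4 then gives part 3.

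Finally, $b^{L-1}\le2bT$ and $b\ge N$, so

$$E_1^{-1}=(b^{L-1})^{1+12/\log_2b}\le b^{O(1)}\,T^{1+12/\log_2N}.$$

This proves (4.11). □

To state the consequences for (1.1), (1.2), let $\mathcal Q$ be the class of problems

$$\min_{x,w}\ \|w\|^2\quad\text{s.t.}\quad w-r(x)=0, \tag{4.16}$$

with $r$ a rational quadratic map, that satisfy assumption 2.1 with $\kappa=5$ and $f_{\rm low}=0$, from a given feasible starting point at which $\phi\le1$. Let $\ell$ denote the length of the input, including $\varepsilon$.

**Theorem 4.7.** Algorithm 2.2 finds an $\varepsilon$-KKT point of every problem in $\mathcal Q$ in time $\ell^{O(1)}\varepsilon^{-4/3}$. For $0<\alpha<4/3$ the following hold.

1. Under hypothesis 4.2, no algorithm, deterministic or randomized, does so in time $\ell^{O(1)}\varepsilon^{-\alpha}$. In particular, no tractable method has an iteration bound $\ell^{O(1)}\varepsilon^{-\alpha}$.
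2. Suppose only that the line problem has no polynomial-time algorithm. Then no polynomial-time algorithm returns, for every problem in $\mathcal Q$, either an $\varepsilon$-KKT point or a point that lowers $\phi$ by $\varepsilon^\alpha/\ell^{O(1)}$.

Both statements also hold for unconstrained quartic polynomials that satisfy assumption 2.1 with a suitable absolute constant $\kappa$ and have $f(x_1)-f_{\rm low}\le1$.

*Proof.* The upper bound is theorem 3.4. For the lower bounds take $r$ and $\varepsilon_0$ from theorem 4.6. For a power of two $\rho\le1$, consider (4.16) with $r_\rho(x)=\rho^2r(x/\rho)$, started at $(0,r_\rho(0))$. The moduli of the coefficients of $r_\rho$ add up to at most 1. So its Jacobian satisfies $\|J(x)\|\le\max(1,2\|x\|)$.

The initial merit value is $\phi_1=\|r_\rho(0)\|^2\le\rho^4$. Where $\phi\le\phi_1$, both $\|w\|$ and $\|w-r_\rho(x)\|$ are at most $\sqrt{\phi_1}$. Thus $\|r_\rho(x)\|^2\le4\phi_1$, and $\|x\|\le\rho$. Within distance 1 of this set we have $\|x\|,\|w\|\le2$, so all derivatives have norm at most 5. The singular values of $A$ are at least 1. Hence the problem belongs to $\mathcal Q$.

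Let $\varepsilon=\rho^3\varepsilon_0/6$. At an $\varepsilon$-KKT point there is a multiplier $\lambda$ for which $J^{\mathrm T}\lambda$, $2w+\lambda$ and $w-r_\rho(x)$ all have norm at most $\varepsilon$. Since

$$\rho^3\nabla F(x/\rho)=2J^{\mathrm T}r_\rho=J^{\mathrm T}(2w+\lambda)-J^{\mathrm T}\lambda+2J^{\mathrm T}(r_\rho-w),$$

we obtain

$$\|\nabla F(x/\rho)\|\le\rho^{-3}\varepsilon(1+3\|J\|)\le\varepsilon_0(1+\|x/\rho\|).$$

So every $\varepsilon$-KKT point solves the line instance.

For part 1 take $\rho=1$. By (4.11), the supposed algorithm solves the line problem in time $N^{O(1)}T^{\alpha(3/4+9/\log_2N)}$. For all large $N$ the exponent is at most $1-\delta$, with a fixed $\delta>0$. This contradicts hypothesis 4.2.

For part 2 note that $4-3\alpha>0$. We can therefore choose $\rho$, with $\log(1/\rho)$ polynomial in $N$, so that $\rho^4$ is smaller than the promised decrease. As $\phi\ge0$ and $\phi_1\le\rho^4$, that decrease is impossible. The algorithm must return an $\varepsilon$-KKT point, and so it solves the line problem in polynomial time.

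For the unconstrained case apply the same arguments to $\|r_\rho(x)\|^2$, started at $0$. □

**Remarks.**

(1) Some unproved assumption is unavoidable in theorem 4.7. Problems in $\mathcal Q$ have $\varepsilon$-KKT points of polynomial length, so these could be found in polynomial time if P = NP.

(2) Hypothesis 4.2 is true if $S$ and $V$ can only be used as black boxes. On a line of long random strings, each query reveals at most one new point, except with negligible probability. For circuits, a refutation would give a polynomial shortcut for, or break the soundness of, continuous verifiable delay functions. Such functions are constructed in [15] from repeated squaring and the Fiat–Shamir heuristic. The weaker assumption in part 2 follows from the cryptographic assumptions of [9]. We do not know how to derive either assumption from P ≠ NP.

## 5. Discussion

We have determined, under the line hypothesis, how far a general model in (1.4) can improve the worst-case exponent of a tractable method. A cubic model reaches $4/3$. No conic, rational, tensor or other model goes further, and no amount of smoothness helps, because the hard problems are quadratic. More generally, a method with $\varepsilon^{-\alpha}$ iterations cannot limit its work per iteration to $\ell^{O(1)}\varepsilon^{-\alpha'}$ if $\alpha+\alpha'<4/3$. The evaluations saved by models of degree four and higher are therefore paid for in their subproblems.

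The exponent has the same origin in both proofs. With bounded fourth derivatives, a structure of energy $E$ that a cubic cannot imitate needs a length of about $E^{1/4}$, and its slopes are then about $E^{3/4}$. Section 3 exploits the absence of smaller structures. Section 4 fills every larger scale with a useful computation.

The polynomial factors in our reduction are very large, and the dimension grows with the size of the instance. The results therefore say nothing about fixed small dimensions, or about the constant factors that conic models may gain in practice. It would be of interest to base theorem 4.7 on general local search instead of a verifiable line, and to find the corresponding exponent when the constraint gradients may be dependent.
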